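# Kernels and Covering Invariance on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all ways of assigning a matrix to a graph such that the associated bilinear form, taken per vertex, is unchanged by passing to a normal covering. The assignment need not be linear, polynomial, continuous or local. On every finite set of graphs, the solutions are exactly the linear combinations of normalized homomorphism matrices of forests. The permutation invariant linear maps of Smola and Kondor are the case of forests with one edge. The proof rests on a strengthening of Leighton's theorem: the common finite covers of two graphs span their space of intertwiners. As an application, we characterize the regularization operators $r(L)$ and $r(\tilde L)$ by symmetry alone.

## 1 Introduction

To learn a function on the vertices of a graph with a kernel method, one must first turn the adjacency matrix $W$ into a kernel or a regularization operator. The usual choices, such as the diffusion kernel of Kondor and Lafferty [2002], are functions of the graph Laplacian $L$. It is natural to ask which constructions are allowed by symmetry, and whether symmetry singles out this family.

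Smola and Kondor [2003, Theorem 3] classified the permutation invariant maps that are *linear* in a symmetric $W$ with zero diagonal. Maron et al. [2019] extended the linear classification to arbitrary matrices and tensors. Puny et al. [2023] found a basis of the *polynomial* maps, indexed by multigraphs with two roots. These results do not cover diffusion kernels or resolvents, which are not polynomial. Functions of $L$ have been characterized by Sandryhaila and Moura [2013] and Lin et al. [2024], but through commutation conditions that already involve the chosen operator.

Once linearity is dropped, permutation invariance is too weak to lead to the Laplacian. Weight each edge by the number of triangles containing it, and take the Laplacian of the result. This operator is permutation invariant, positive semidefinite and local. It equals $L$ on the triangle and $0$ on the hexagon. Both graphs have the Laplacian eigenvalue $3$, so the operator is not $r(L)$ for any function $r$.

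The defect in this example is that a function of period three receives different penalties per vertex on the two cycles. In this paper we forbid this behavior for periodic functions on any graph, and assume nothing else. Our main result, Theorem 2, classifies all constructions with this property, for arbitrary real $W$. Every map in the linear classifications above with matrix input and output extends to such a construction, as do the usual nonpolynomial kernels.

The closest earlier results concern scalar invariants. Leighton [1982], following Angluin and Gardiner [1981], proved that finite graphs with a common cover have a common finite cover. The underlying equivalence of graphs is described by fractional isomorphisms [Ramana et al., 1994] and by counts of trees [Dvořák, 2010, Dell et al., 2018]. One common cover suffices to compare two numbers, but it gives only one intertwining relation between two matrices. Our key step is to show that common covers generate all such relations.

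**Outline of the Paper:** Section 2 defines covering invariance. Section 3 proves the spanning theorem for common covers, and Section 4 derives the classification. Section 5 applies it to Laplacians and their kernels. We close with some open points.

## 2 Coverings

A **graph** $G$ is a nonempty finite set $V$ of $n$ vertices together with an arbitrary matrix $W\in\mathbb R^{V\times V}$. We add the subscript $G$ where needed. An **arc** is an ordered pair $e=(i,j)$ with $i\ne j$ whose **label** $w=(W_{ij},W_{ji})$ is not $(0,0)$. We then write $i\sim j$, and denote the reversed arc and its label by $\bar e$ and $\bar w$.

Let $W^w$ be the $0/1$ matrix of the arcs with label $w$, so that $(W^w)^\top=W^{\bar w}$. Let $J:=\frac1n\mathbf 1\mathbf 1^\top$. A graph is **simple** if $W$ is a symmetric $0/1$ matrix with zero diagonal.

**Definition 1 (Coverings).** *A map $\phi:V_X\to V_G$ is a covering of order $c\geq1$ if all its fibers have $c$ elements, it preserves diagonal entries, and for every $x$ it maps the arcs leaving $x$ bijectively onto the arcs leaving $\phi(x)$, preserving labels. It is normal if its fibers are the orbits of a group of automorphisms of $X$.*

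We write $\Phi$ for the matrix of $f\mapsto f\circ\phi$. Throughout, $\mathcal C$ is a class of graphs containing all covers of its members. Examples are all graphs, all simple graphs, and all simple $d$-regular graphs.

**Definition 2 (Covering Invariance).** *A rule $P$ on $\mathcal C$ assigns a matrix $P_G\in\mathbb R^{V_G\times V_G}$ to each $G\in\mathcal C$. It is covering invariant if, for every normal covering $\phi:X\to G$ of order $c$,*

$$\Phi^\top P_X\Phi=c\,P_G.\tag{1}$$

In other words, $\frac1n\langle f,Pg\rangle$ is unchanged when $f$ and $g$ are extended periodically from $G$ to $X$. The case $c=1$ is permutation invariance. We first show that (1) implies a stronger identity, for coverings that need not be normal.

**Lemma 1.** *Let $U^\top U=I$, and let the range of $U$ be the space of vectors fixed by a group $\Gamma$ of permutation matrices. If $Q$ commutes with $\Gamma$, then $QU=U(U^\top QU)$.*

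**Proof** The projection $UU^\top$ is the average of the elements of $\Gamma$, so it commutes with $Q$. Hence $QU=QUU^\top U=UU^\top QU$. ■

**Lemma 2.** *If $P$ is covering invariant, then every covering $\phi:X\to G$ with $G\in\mathcal C$ satisfies*

$$P_X\Phi=\Phi P_G\quad\text{and}\quad\Phi^\top P_X=P_G\Phi^\top.\tag{2}$$

**Proof** By (1) with $c=1$, the matrix $P_X$ commutes with all automorphisms of $X$. For normal $\phi$, the first identity is therefore Lemma 1 with $U=c^{-1/2}\Phi$.

For general $\phi$ we use the standard Galois closure. Let the vertices of $Y$ be all orderings $(x_1,\dots,x_c)$ of fibers of $\phi$. Join two orderings if $x_k\sim x'_k$ for all $k$, and copy labels and diagonal entries from $G$. Adjacent fibers are joined by a perfect matching, so $\psi(x_1,\dots,x_c):=x_1$ and $\phi\circ\psi$ are coverings. Both are normal, since their fibers are the orbits of $S_{c-1}$ and $S_c$ acting on positions. Thus

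$$\Psi P_X\Phi=P_Y\Psi\Phi=\Psi\Phi P_G.$$

The matrix $\Psi$ is injective, which gives the first identity. The second follows by applying the first to the rule $P^\top$. ■

## 3 Common Covers

### 3.1 Intertwiners

Suppose the vertices of a graph are colored. An arc with label $w$ from color $p$ to color $q$ has **type** $\tau=(p,w,q)$, and its reversal has type $\bar\tau=(q,\bar w,p)$. The coloring is **equitable** if all vertices of color $p$ have the same diagonal entry and the same number $d_\tau$ of outgoing arcs of each type $\tau=(p,w,q)$. If $\pi_p$ is the fraction of vertices with color $p$, counting arcs gives

$$\pi_p\,d_\tau=\pi_q\,d_{\bar\tau}.\tag{3}$$

Two equitably colored graphs $G,H$ are **alike** if they have the same colors, with the same diagonal entries, numbers $d_\tau$ and fractions $\pi_p$. Their sizes may differ. Let $E_p$ be the diagonal projection onto color $p$. An **intertwiner** is a matrix $M\in\mathbb R^{V_G\times V_H}$ such that, for all $p$ and $w$,

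$$E_{p,G}M=ME_{p,H},\qquad W^w_GM=MW^w_H,\qquad J_GM=MJ_H.\tag{4}$$

The first condition says that $M$ is block diagonal, with one block $M_p$ per color. The last implies that all row sums of $M$ are equal, and likewise all column sums.

A **common cover** is a pair of coverings $\alpha:X\to G$ and $\beta:X\to H$ such that $\alpha(x)$ and $\beta(x)$ always have the same color. If $A,B$ are the matrices of $\alpha,\beta$, then $[A^\top B]_{uv}$ counts the vertices of $X$ lying over both $u$ and $v$.

### 3.2 The Spanning Theorem

**Theorem 1 (Common Covers Span the Intertwiners).** *If $G$ and $H$ are alike, their space of intertwiners is the linear span of the matrices $A^\top B$ of their common covers.*

Assembling a cover from a nonnegative solution of linear gluing equations, as in Step 3 below, is the method of Woodhouse [2018]. The uniform solution in Step 2 goes back to Leighton [1982]. What is new is that the equations can be solved with any prescribed intertwiner.

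**Proof** Given a common cover, color $X$ through $\alpha$. Each matrix $Q$ among $E_p,W^w,J$ satisfies $Q_XA=AQ_G$ and $Q_XB=BQ_H$, and this list is closed under transposition. Hence $Q_GA^\top B=A^\top Q_XB=A^\top BQ_H$, so $A^\top B$ is an intertwiner.

For the converse, let $M$ be an intertwiner, and let $N$ be a real matrix indexed by the arcs of $G$ and the arcs of $H$. Call $(M,N)$ a **gluing** if:

- (G1) $N_{ee'}=0$ whenever $e$ and $e'$ have different types.
- (G2) For all $u\in V_G$ and $v\in V_H$, the block of $N$ indexed by the arcs leaving $u$ and the arcs leaving $v$ has all row and column sums equal to $M_{uv}$.
- (G3) $N_{\bar e\bar e'}=N_{ee'}$ for all $e,e'$.

*Step 1: every intertwiner belongs to a gluing.* Fix a type $\tau=(p,w,q)$ that occurs. In either graph, let $Z$ send a pair $(f,g)$ of functions on the colors $p$ and $q$ to the function $(i,j)\mapsto f_i+g_j$ on the arcs of type $\tau$. Put

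$$C:=Z^\top Z=\begin{bmatrix}d_\tau I&W^\tau\\ W^{\bar\tau}&d_{\bar\tau}I\end{bmatrix},\qquad \hat M:=\begin{bmatrix}M_p&0\\0&M_q\end{bmatrix},$$

where $W^\tau$ is the $(p,q)$ block of $W^w$. These formulas also apply when $p=q$.

By (4) we have $C_G\hat M=\hat MC_H$. The pseudo-inverses of the symmetric matrices $C_G$ and $C_H$ are given by one interpolating polynomial, so $C_G^+\hat M=\hat MC_H^+$. Define the block of $N$ for type $\tau$ by

$$N_\tau:=Z_GC_G^+\hat MZ_H^\top=Z_G\hat MC_H^+Z_H^\top,\tag{5}$$

and set the entries between different types to zero. Since $ZC^+C=Z$,

$$N_\tau Z_H=Z_GC_G^+C_G\hat M=Z_G\hat M,\qquad Z_G^\top N_\tau=\hat MC_HC_H^+Z_H^\top=\hat MZ_H^\top.$$

The first block column of the left identity and the first block row of the right one give (G2) when $u$ and $v$ both have color $p$. When their colors differ, both the block in (G2) and $M_{uv}$ vanish. Finally, reversing the arcs and exchanging $f$ with $g$ turns $Z,C,\hat M$ into the corresponding matrices for $\bar\tau$. Thus (5) gives (G3).

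*Step 2: nonnegative integer gluings span all gluings.* Set

$$M^0_{uv}=\frac1{\pi_p}\quad\text{for }u,v\text{ of color }p,\qquad N^0_{ee'}=\frac1{\pi_pd_\tau}\quad\text{for }e,e'\text{ of type }\tau=(p,w,q),\tag{6}$$

with all other entries zero. Both $J_GM^0$ and $M^0J_H$ are the all-ones matrix. The middle condition in (4) and condition (G3) follow from (3), and the remaining conditions are immediate. So (6) is a rational gluing, and it is positive in every entry that is allowed to be nonzero.

Gluings are defined by homogeneous linear equations with rational coefficients, whatever the labels are. They are therefore spanned by rational gluings. If $(M,N)$ is rational, then $(M,N)+t(M^0,N^0)$ is nonnegative for a large integer $t$. Hence $(M,N)$ is a difference of two nonnegative rational gluings, and we can clear denominators.

*Step 3: a nonzero nonnegative integer gluing comes from a common cover.* By König's theorem, a square matrix of nonnegative integers with all row and column sums $m$ is a sum of $m$ permutation matrices. Decompose the block in (G2) in this way for each pair $u,v$ of equal color. If no arcs leave $u$, take $M_{uv}$ empty permutations.

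For each permutation $\sigma$ obtained, create a vertex $x$ with $\alpha(x)=u$, $\beta(x)=v$ and the diagonal entry of $u$. Give it one half-edge marked $(e,\sigma(e))$ for each arc $e$ leaving $u$.

In total, $N_{ee'}$ half-edges are marked $(e,e')$. By (G3) we can match them bijectively with those marked $(\bar e,\bar e')$. Each matched pair becomes an arc and its reversal, labeled as $e$ and $\bar e$. By (G1) these are also the labels of $e'$ and $\bar e'$.

The half-edges at $x$ lead to distinct fibers of $\alpha$, all different from the fiber of $x$. Thus no loops or repeated arcs arise, and both $\alpha$ and $\beta$ are bijective on the arcs leaving each vertex. Their fiber sizes are the row and column sums of $M$, which are constant and positive. We have built a common cover with $A^\top B=M$. ■

Negative coefficients are needed even for nonnegative intertwiners. Let $G=H$ be the Petersen graph and $M=W$. In a common cover supported on $M$, adjacent vertices over $(u,v)$ and $(u',v')$ would satisfy $u'=v$ or $v'=u$, because $G$ has no 4-cycles. This allows each vertex only two of its three neighbors.

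## 4 Invariant Operators

### 4.1 Forests

Let $F$ be a finite directed multigraph, with loops allowed, and with two roots $o,o'$ that may coincide. Its **homomorphism matrix** is

$$[\hom_F(G)]_{ij}:=\sum_{\substack{\psi:V_F\to V_G\\ \psi(o)=i,\ \psi(o')=j}}\ \prod_{(s,t)\in E_F}W_{\psi(s)\psi(t)}.\tag{7}$$

For fixed $n$, the maps (7) with at most $m$ edges span the permutation invariant polynomial maps of degree at most $m$ [Puny et al., 2023, Theorem 2.1].

Call $F$ a **forest** if it has no cycle once loops, directions and multiplicities are ignored, and a **tree** if it is also connected. For a forest with $k$ components, put

$$T_F(G):=n_G^{1-k}\hom_F(G).\tag{8}$$

### 4.2 The Classification

**Theorem 2 (Covering Invariant Functions on Graphs).** *For any rule $P$ on $\mathcal C$, the following are equivalent.*

*(i) $P$ is covering invariant.*

*(ii) $P_GM=MP_H$ whenever $G,H\in\mathcal C$ are colored so as to be alike and $M$ is an intertwiner.*

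*(iii) For every finite set $\mathcal G\subset\mathcal C$ there are finitely many forests $F$ and real numbers $a_F$ such that*

$$P_G=\sum_Fa_F\,T_F(G)\quad\text{for all }G\in\mathcal G.\tag{9}$$

The operations on rooted graphs in the proof are standard; see Mančinska and Roberson [2020] and Grohe et al. [2022].

**Proof** *(i) implies (ii).* For a common cover, Lemma 2 gives

$$P_GA^\top B=A^\top P_XB=A^\top BP_H.$$

Theorem 1 extends this identity to every intertwiner.

*(ii) implies (iii).* Let $V$ be the disjoint union of the vertex sets in $\mathcal G$. For a rule $Q$, write $\mathbf Q:=\bigoplus_{G\in\mathcal G}Q_G$. Let $\mathcal A$ be the span of the matrices $\mathbf T_F$. We must show that $\mathbf P\in\mathcal A$.

Identifying the second root of one forest with the first root of another multiplies their matrices (8), since the new forest has $k+k'-1$ components. Exchanging the roots transposes the matrix. A single vertex gives $\mathbf I$, and two isolated roots give $\mathbf J$. Thus $\mathcal A$ is a unital algebra, closed under transposition, and contains $\mathbf J$. Choosing the first root as the second root too, without changing the multigraph, shows that

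$$\mathbf Q\in\mathcal A\ \Longrightarrow\ \operatorname{diag}(\mathbf Q\mathbf 1)\in\mathcal A.\tag{10}$$

A single vertex with $m$ loops gives the diagonal matrix with entries $W_{ii}^m$. Two roots joined by $s$ edges in one direction and $t$ in the other, with $s+t\ge1$, give the matrix with entries $W_{ij}^sW_{ji}^t$. Subtracting the former with $m=s+t$ removes the diagonal of the latter. Only finitely many labels occur in $\mathcal G$, and none is $(0,0)$. Polynomial interpolation therefore shows that every $\mathbf W^w$ lies in $\mathcal A$.

The set $\mathcal D:=\{f\in\mathbb R^V:\operatorname{diag}(f)\in\mathcal A\}$ is a unital algebra of functions on a finite set. It consists of the functions constant on the classes of some partition of $V$. Take these classes as colors, so that every $\mathbf E_p$ lies in $\mathcal A$.

Applying (10) to $\mathbf Q\operatorname{diag}(f)$ shows that $\mathcal A$ maps $\mathcal D$ into itself. Hence, for the indicator $\mathbf 1_q$ of any color, the functions

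$$i\mapsto W_{ii},\qquad \mathbf W^w\mathbf 1_q,\qquad \mathbf J\mathbf 1_q$$

are constant on each color. The first two say that the coloring is equitable, with the same parameters throughout $\mathcal G$. The third says that two graphs sharing one color contain every color in the same proportion. Any two members of $\mathcal G$ are therefore alike or have no color in common.

Now let $\mathbf M$ be any $V\times V$ matrix commuting with $\mathcal A$. Its $(G,H)$ block satisfies (4), so this block is an intertwiner if $G,H$ are alike and is zero otherwise. By (ii), $\mathbf P$ commutes with $\mathbf M$. The double commutant theorem states that a unital algebra of real matrices closed under transposition contains every matrix that commutes with its commutant. Hence $\mathbf P\in\mathcal A$.

*(iii) implies (i).* Taking $\mathcal G=\{X,G\}$, it suffices to verify (1) for $T_F$. In a nonzero term of (7), adjacent vertices of $F$ go to equal or adjacent vertices. Each such term for $X$ projects to a term of the same value for $G$. Conversely, a nonzero term for $G$ has exactly $c^k$ nonzero lifts: choose the lift of one vertex in each component of $F$, and the rest is determined along the edges. Thus

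$$\Phi^\top T_F(X)\Phi=(cn_G)^{1-k}c^k\hom_F(G)=c\,T_F(G).\qquad■$$

Let $D:=\operatorname{diag}(W\mathbf 1)$. The maps found by Smola and Kondor [2003] are spanned by

$$W,\qquad D,\qquad D\mathbf 1\mathbf 1^\top+\mathbf 1\mathbf 1^\top D,\qquad(\mathbf 1^\top W\mathbf 1)\,\mathbf 1\mathbf 1^\top,\qquad(\mathbf 1^\top W\mathbf 1)\,I.$$

Up to powers of $n$, these are the symmetrized matrices of forests with one edge. More generally, every multigraph with at most two edges is a forest. So every permutation invariant map of degree at most two on $n\times n$ matrices extends to a covering invariant rule. The triangle example of the introduction, which has degree three, violates (1).

Two features of Theorem 2 cannot be removed. The coefficients in (9) must be allowed to depend on $\mathcal G$, as the nonpolynomial rule $\exp(W-D)$ shows. Also, coverings of bounded order do not suffice. If $\nu(n)$ is the exponent of a prime $\ell$ in $n$, the rule $\nu(n_G)I$ satisfies (1) for all $c<\ell$ and fails it for $c=\ell$.

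### 4.3 Continuous Rules and Connected Graphs

For continuous rules, interpolation on finite sets improves to uniform approximation.

**Corollary 1.** *Let $P$ be covering invariant, and continuous on a compact set $\mathcal K\subset\mathcal C$ of $n\times n$ matrices. Then $P$ is a uniform limit on $\mathcal K$ of linear combinations of the $T_F$.*

**Proof** In $C(\mathcal K,\mathbb C^{n\times n})$, let $\mathcal B$ be the closed complex span of the $T_F$, and let $\mathcal B_1$ be the C\*-algebra generated by $\mathcal B$ and $P$. Both are unital C\*-algebras of type I. Kaplansky's Stone–Weierstrass theorem [Dixmier, 1977, Section 11.1] states that a unital C\*-subalgebra separating the pure states of a unital type I algebra is the whole algebra.

Each pure state of $\mathcal B_1$ extends to a pure state of $C(\mathcal K,\mathbb C^{n\times n})$, so it depends only on the value at one point of $\mathcal K$. By Theorem 2, $\mathcal B$ and $\mathcal B_1$ have the same restriction to any two points. Two pure states agreeing on $\mathcal B$ therefore agree on $\mathcal B_1$. Hence $P\in\mathcal B$, and taking real parts finishes the proof. ■

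The covers constructed above may be disconnected, but invariance need only be assumed for connected ones.

**Corollary 2.** *Let $P$ be defined on a class of connected graphs containing all connected covers of its members, and let it satisfy (1) for normal coverings within this class. Then on every finite set of these graphs, $P$ is a linear combination of the maps $\hom_F$ with $F$ a tree.*

**Proof** Extend $P$ to disjoint unions by direct sums. A normal covering restricts on each component to a normal covering of a component, whose group is the stabilizer of the former. The orders of the restrictions over any one component add up to $c$. So the extension is covering invariant.

Let $G$ be the disjoint union of the given graphs, and apply (9) to $Y=G\sqcup G$. Components of $F$ without a root contribute scalar factors. Thus $P_Y=Q+Q'$, where $Q$ comes from trees and $Q'$ from forests with two components, each containing one root. The four blocks of $Q'$ are equal, while the off-diagonal blocks of $P_Y$ and $Q$ vanish. Hence $Q'=0$, and we restrict $P_Y=Q$ to each component. ■

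## 5 Regularization

From now on all graphs are simple. Put $L:=D-W$. For graphs without isolated vertices, put

$$\tilde L:=D^{-1/2}LD^{-1/2},\qquad \tilde J:=\frac{D^{1/2}\mathbf 1\mathbf 1^\top D^{1/2}}{\operatorname{tr}D}.$$

### 5.1 Regular Graphs

**Theorem 3 (Invariant Operators on Regular Graphs).** *A rule on the $d$-regular graphs is covering invariant if and only if there are a function $r:\mathbb R\to\mathbb R$ and a constant $a$, both independent of $G$, such that $P_G=r(L_G)+aJ_G$.*

**Proof** With a single color, all $d$-regular graphs are alike. Let $f,h$ be eigenvectors of $L_G,L_H$ with the same eigenvalue $\lambda$, both orthogonal to $\mathbf 1$. Then $fh^\top$ is an intertwiner. Applying Theorem 2(ii) and multiplying by $h$ gives

$$P_Gf=\frac{h^\top P_Hh}{h^\top h}\,f.$$

Fix one pair $(H,h)$ for each $\lambda$ that occurs, and call this quotient $r(\lambda)$. Elsewhere $r$ is arbitrary. The intertwiner $\mathbf 1\mathbf 1^\top$ similarly gives $P_G\mathbf 1=s\mathbf 1$ with $s$ independent of $G$. The claim follows with $a=s-r(0)$.

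Conversely, on any finite set of $d$-regular graphs, $r(L)$ is a polynomial in $W$. So $r(L)+aJ$ has the form (9). ■

### 5.2 General Graphs

On irregular graphs, coverings also preserve operators such as $D$. To exclude these, we admit group actions whose quotients change the degrees.

**Definition 3 (Quotients).** *A surjection $\phi:V_X\to V_G$ is a quotient of order $c>0$ if its fibers are the orbits of a group of automorphisms of $X$, and exactly $c[W_G]_{ij}$ edges join the fibers over any $i\neq j$. It is balanced if every fiber has $c$ vertices. It is proper if neither graph has isolated vertices and no edge lies inside a fiber.*

Normal coverings are balanced, and they are proper when there are no isolated vertices. Balanced quotients satisfy $\Phi^\top\Phi=cI$, and proper ones satisfy $\Phi^\top D_X\Phi=cD_G$. In the respective cases,

$$U:=c^{-1/2}\Phi\qquad\text{and}\qquad\tilde U:=c^{-1/2}D_X^{1/2}\Phi D_G^{-1/2}$$

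are isometries onto the functions constant on orbits.

**Theorem 4 (Functions of the Laplacian).**

*(a) A rule on simple graphs satisfies $U^\top P_XU=P_G$ for all balanced quotients if and only if $P=r(L)+aJ$.*

*(b) A rule on simple graphs without isolated vertices satisfies $\tilde U^\top P_X\tilde U=P_G$ for all proper quotients if and only if $P=r(\tilde L)+a\tilde J$.*

*In both cases the function $r$ and the constant $a$ are independent of the graph.*

**Proof** Summing $(f_{\phi(x)}-f_{\phi(y)})^2$ over the edges of $X$ gives $\Phi^\top L_X\Phi=cL_G$. For a balanced quotient this reads $U^\top L_XU=L_G$. By Lemma 1, $L_XU=UL_G$, and therefore $U^\top r(L_X)U=r(L_G)$. Moreover, $U$ maps the positive unit vector in the range of $J_G$ to that of $J_X$, so $U^\top J_XU=J_G$. The same argument applies to $\tilde U,\tilde L,\tilde J$ for proper quotients. This proves sufficiency.

For necessity, we express each graph $G$, with degrees $d_i$, as a quotient of a $d$-regular graph $X$.

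In case (a), take any $d\ge\max_id_i$ and let $V_X=V_G\times\mathbb Z_2^d$. Join $(i,z)$ to $(j,z)$ when $i\sim j$. Also join $(i,z)$ to $(i,z+e_k)$ for $1\le k\le d-d_i$, where $e_k$ is the $k$-th unit vector. Then $X$ is $d$-regular, and the translations exhibit $G$ as a balanced quotient of order $2^d$.

In case (b), take any positive common multiple $d$ of the degrees. Let $\Gamma=\prod_i\Gamma_i$, where $\Gamma_i$ is cyclic of order $d/d_i$. The vertices over $i$ are the cosets of $\Gamma_i$ in $\Gamma$. For $i\sim j$, join a coset over $i$ to a coset over $j$ if they intersect. Two such cosets share at most one element. Hence $|\Gamma|$ edges join the two fibers, and each vertex over $i$ has $d/d_i$ neighbors over $j$. So $X$ is $d$-regular, and the action of $\Gamma$ exhibits $G$ as a proper quotient.

In case (a), the restriction of $P$ to $d$-regular graphs is covering invariant. By Theorem 3 it equals $r_d(L)+a_dJ$, so

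$$P_G=U^\top P_XU=r_d(L_G)+a_dJ_G.$$

Thus $P_G$ acts as a scalar on $\mathbf 1$ and on each space $\{f\perp\mathbf 1:L_Gf=\lambda f\}$. Any two graphs admit a common choice of $d$, so these scalars do not depend on the graph. They define $r$ and $a$ as in Theorem 3.

Case (b) is the same with $D^{1/2}\mathbf 1$ in place of $\mathbf 1$. Theorem 3 applies because $\tilde U=U$, $\tilde L=L/d$ and $\tilde J=J$ for normal coverings of $d$-regular graphs. ■

### 5.3 Kernels

We can now derive the family proposed by Smola and Kondor [2003], and recover their uniqueness statement for the Laplacian without assuming linearity.

**Corollary 3.** *Let $P$ be invariant as in Theorem 4(b).*

*(a) If every $P_G$ is positive semidefinite and vanishes between distinct components, then $P=r(\tilde L)$ with $r\ge0$. Its kernel is $K=g(\tilde L)$, where $g=1/r$ wherever $r>0$ and $g=0$ elsewhere.*

*(b) If $[P_G]_{ij}=0$ for all distinct nonadjacent $i,j$, then $P=aI+b\tilde L$ for constants $a,b$.*

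**Proof** (a) On a disconnected graph, $r(\tilde L)$ vanishes between components and $\tilde J$ does not. So the coefficient of $\tilde J$ is zero. Positivity gives $r\geq0$ at every eigenvalue that occurs, and we set $r=0$ elsewhere. The reproducing kernel of $\langle f,P_Gf\rangle$ on the range of $P_G$ is its pseudo-inverse [Smola and Kondor, 2003, Theorem 4].

(b) Let $G,H$ be $d$-regular, and build a common cover $X$ from an integer multiple of (6). It has an arc over every pair of arcs of $G$ and $H$. If $y=x$ or $y\sim x$, then (2) and the support condition give

$$[P_G]_{\alpha(x)\alpha(y)}=[P_X]_{xy}=[P_H]_{\beta(x)\beta(y)}.$$

Hence $P=a_dI+b_d\tilde L$ on all $d$-regular graphs, and so on their proper quotients. Every graph without isolated vertices is such a quotient for some $d$. The single edge is one for every $d\ge1$, so $a_d$ and $b_d$ do not depend on $d$. ■

## 6 Conclusions

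We have classified the covering invariant operators on graphs with no assumption on how they depend on the adjacency matrix. They are described by forests, and the known linear maps are the first terms of this description. On regular graphs of a given degree, only functions of the Laplacian and the global mean remain. The same holds on general simple graphs under the quotients of Section 5.2.

Invariance does not force $r$ to be monotone, so monotonicity remains a modeling choice. Our proof is specific to matrix-valued rules, and we do not know whether forests also describe the covering invariant tensors of order three and higher. We also leave open whether covers of size polynomial in $n$ suffice to force (9) on graphs with $n$ vertices.
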